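# A Distributed Gradient-based Algorithm with Argmin-Level Privacy for Optimization Problems with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what the messages of a distributed algorithm reveal when the agents are coupled by equality constraints. If local subproblems are solved exactly by the argmin operator, the messages depend on an agent's data only through its value function, that is, its least cost of supplying each amount of the shared resource. Gradient-based algorithms, such as the recent one of Qiu and Lin, lose this protection. We determine the price of restoring it for smooth, strongly convex costs with condition number $\kappa$, arbitrary closed convex local constraints, and fixed numbers of agents and coupling constraints. We construct an algorithm in which each agent evaluates at most one gradient per time step. Its entire infinite transcript, timing included, depends only on the value functions, up to total variation distance $\delta$. It reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1{\varepsilon\delta})$ steps, and we prove a matching lower bound for all randomized algorithms. Privacy therefore costs a single initial delay and leaves the order of the optimal linear rate unchanged.

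## 1 Introduction

Optimization problems with coupled equality constraints describe how a network of agents shares a resource, with economic dispatch as the standard example. An agent is often an aggregate, such as a microgrid, with many internal variables and only a few coupled quantities. Its aggregate cost curve, or value function, is all that the other agents need from it. The equipment behind that curve is irrelevant to them and may be confidential.

Many distributed algorithms, such as that of Ref. [2], solve a local subproblem by the argmin operator and communicate only quantities derived from the resulting resource usage. They hide everything behind the value function. Gradient-based algorithms are cheaper per iteration. Refs. [3, 4] obtained optimal first-order complexity bounds, and Ref. [5] showed, in the centralized setting, that a fixed number of constraints costs only logarithmic factors. Recently, Ref. [1] proposed the Distributed Gradient-based Algorithm (DGA), which replaces the argmin by one projected gradient step. That work also describes DGA as privacy-preserving, because only dual variables are exchanged.

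These two features conflict. Gradient iterations are known to expose cost functions [6, 7], and the error of an inexact local solution depends on the agent's internal structure. Section 5 shows that the messages of DGA can disclose every individual generator inside an agent. We therefore ask: *how fast can a gradient-based algorithm converge if it may reveal no more than the value functions?*

Existing tools do not settle this question. Differential privacy [8] protects more but sacrifices exact convergence. Secure computation [9, 10] needs computational assumptions or secure channels. The closest work is Ref. [10], which asked that an approximation reveal no more than the exact value, and achieved this by adding noise to a very precise approximation. Ref. [11] uses randomized rounding in a similar way. Applied to each of $K\asymp\log(1/\varepsilon)$ iterations, this technique calls for relative precision $\delta/K$ in every local solution. It costs
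$$O\big(\sqrt\kappa\,K\log(K/\delta)\big)$$
gradient evaluations, which is not a linear rate even for fixed $\delta$. Exact sampling from successive approximations [12, 13] is cheap on average, but its running time is random, and in a network the running time is visible (see also [14]).

Our contributions are the following.

1. We construct a gradient-based algorithm that has leakage at most $\delta$ over an infinite horizon and reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1{\varepsilon\delta})$ steps. The product of logarithms thus becomes a sum. No cryptography is used, and the local constraint sets are arbitrary. The main new tool is a sampler with a fixed workload per stage. An agent privately guesses the coming messages, refines its local solutions along the guess, and cancels its bias whenever the guess is right.
2. We prove a matching lower bound for all randomized gradient-based algorithms. In particular, zero leakage is incompatible with any dimension-independent convergence guarantee.

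Section 2 formulates the problem and Section 3 develops the algorithm. Section 4 proves the upper and lower bounds. Section 5 gives an example, and Section 6 concludes.

**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. We write $\operatorname{prox}_\psi(z)$ for the minimizer of $\psi(\zeta)+\frac12\|\zeta-z\|^2$. For a finite list $r$ of vectors, $\|r\|_\infty$ is the largest norm of a member. The symbols $C,C_1,\dots$ denote constants, at least $1$, that depend only on $n$ and $m$. The value of $C$ may change between occurrences.

## 2 Problem Formulation

### 2.1 Optimization Problem

Agents $i\in\mathcal V=\{1,\dots,n\}$ solve
$$\min_{x_i\in X_i}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n u_i(x_i)=0,\qquad u_i(x):=A_ix-d_i,\tag{1}$$
where $X_i\subseteq\mathbb R^p$ and $A_i\in\mathbb R^{m\times p}$. Agent $i$ starts from $x_i^0\in X_i$. Let $F_i$ equal $f_i$ on $X_i$ and $+\infty$ elsewhere.

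**Assumption 1.** Each $X_i$ is closed and convex. On $X_i$, the function $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.

**Assumption 2.** Problem (1) has a solution $x^*$ and a multiplier $y^*$, so that $-A_i^{\rm T}y^*\in\partial F_i(x_i^*)$. The norms $\|A_i\|$, $\|y^*\|$, $\|x_i^*-x_i^0\|$ and $\|u_i(x_i^*)\|$ are at most $1$.

A multiplier exists under Slater's condition, and known bounds on these norms reduce to $1$ by scaling. No rank condition is imposed. The *value function* and the dual function of agent $i$ are
$$\varphi_i(u)=\inf\{F_i(x):u_i(x)=u\},\qquad g_i(y)=\sup_u\{-\langle y,u\rangle-\varphi_i(u)\}.$$
By strong convexity, $g_i$ has a $1$-Lipschitz gradient, and $\nabla g_i(y)=-u_i(x)$ whenever $-A_i^{\rm T}y\in\partial F_i(x)$.

### 2.2 Communication Model

The agents communicate over a fixed connected undirected graph, and each has independent private random bits. Agent $i$ knows $n,\kappa,X_i,A_i,d_i,x_i^0$ and accesses $f_i$ only through gradients. In each time step $t$, it evaluates $\nabla f_i$ at no more than one point of $X_i$, may send messages to its neighbors, and holds a private estimate $x_i^t$. Computations that do not involve $f_i$ are not counted. We call any such scheme a *gradient-based algorithm*. Its *transcript* is the infinite record of all messages and their times.

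### 2.3 Privacy Model

**Definition 1.** An algorithm has *leakage at most $\delta$* if the following holds. Take two instances whose value functions agree up to additive constants, and a possibly empty set $\mathcal J$ of agents whose data are the same in both. Then the joint laws of the transcript and the random bits of $\mathcal J$, under the two instances, are within total variation distance $\delta$.

This covers an eavesdropper on all links who has unlimited computing power and colludes with the curious agents in $\mathcal J$. It does not protect $\varphi_i$ itself. The argmin iteration from which DGA is derived in [1] has leakage zero, since it uses the data of agent $i$ only through $\nabla g_i$.

## 3 Algorithm Development

We first design a randomized search that uses exact local solutions and depends only on the value functions. We then reproduce the law of its messages with gradient steps.

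### 3.1 Local Subproblems

Add a virtual agent $0$, known to everyone, with $g_0=0$ on $\mathbb B$ and $g_0=+\infty$ elsewhere. A *frame* is a tuple $\nu=(y,B,c,G)$, where $y\in\mathbb R^m$, the matrix $B\in\mathbb R^{m\times m}$ is invertible, $G>0$, and $c=(c_0,\dots,c_n)$ satisfies $\sum_ic_i=0$. In this frame, a price $\bar y$ and an allocation $\bar u$ of agent $i$ have *coordinates*
$$\bar\zeta=B^{-1}(\bar y-y),\qquad\bar\xi=B^{\rm T}(\bar u-c_i)/G.$$
The rescaled dual functions are
$$\psi_i(\zeta)=\big(g_i(y+B\zeta)+\langle c_i,B\zeta\rangle\big)/G,\qquad i=0,\dots,n.$$

Fix $i\in\mathcal V$. For $z\in\mathbb R^m$, let $x_\nu(z)$ minimize
$$F_i(x)+\langle y+Bz,u_i(x)\rangle+\frac1{2G}\|B^{\rm T}(u_i(x)-c_i)\|^2,\tag{2}$$
and let $\xi_\nu(z)$ be the coordinate of $u_i(x_\nu(z))$. The optimality condition is
$$-A_i^{\rm T}\big(y+B(z+\xi_\nu(z))\big)\in\partial F_i(x_\nu(z)).\tag{3}$$
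Thus $\nabla\psi_i(z+\xi_\nu(z))=-\xi_\nu(z)$, that is, $\xi_\nu(z)=\operatorname{prox}_{\psi_i}(z)-z$. This vector depends on the agent's data only through $\varphi_i$.

A *move* is a tuple $\omega=(a,M,b)$ with $M$ invertible and $\sum_{i=0}^nb_i=0$. It produces the frame
$$y'=y+Ba,\quad B'=BM,\quad G'=G/2,\quad c_i'=c_i+G'(B')^{-\rm T}b_i.$$
Coordinates change by $\zeta'=M^{-1}(\zeta-a)$ and $\xi'=2M^{\rm T}\xi-b_i$. Up to constants, the rescaled functions become
$$(\omega\psi)_i(\zeta)=2\psi_i(a+M\zeta)+\langle b_i,\zeta\rangle.$$

### 3.2 An Argmin-based Search

Call a tuple $\psi=(\psi_0,\dots,\psi_n)$ of closed proper convex functions, with sum $\Psi$, *good* if

- (G1) each $\psi_i$ is finite, with $|\psi_i(\zeta)-\psi_i(0)|\le3$, for $\|\zeta\|<1$;
- (G2) $\Psi(\zeta)\ge\Psi(0)+1$ for $\|\zeta\|>7m$.

A frame is good if its tuple is good, and *bad* otherwise. The frame $\nu_0=(0,I,0,1)$ is good, since $\|\nabla g_i\|\le3$ on $\mathbb B$ for $i\in\mathcal V$.

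Given a finite set $\mathcal Z\subset\mathbb R^m$, the *response* of $\psi_i$ is
$$r_i=(\operatorname{prox}_{\psi_i}(z)-z)_{z\in\mathcal Z}.$$
Given $\eta,\varrho>0$, a report $s_i$ is *accurate* if $\|s_i-r_i\|_\infty\le\eta$, or if $s_i$ is the symbol $\infty$ and $\|r_i\|_\infty>\varrho$.

**Lemma 1.** *There exist $\mathcal Z\ni0$, $\eta$, $\varrho$, a finite set of moves and a decision rule, all depending only on $n$ and $m$, with the following properties. The rule maps reports $(s_0,\dots,s_n)$ to one of these moves or to "back". If all reports are accurate for a tuple $\psi$, then*

*(a) whenever the rule returns a move $\omega$, the tuple $\omega\psi$ is good;*

*(b) it returns "back" only if $\psi$ is not good.*

**Proof.** Identify functions that differ by a constant, and use the topology of pointwise convergence of proximal maps. It is metrizable because these maps are $1$-Lipschitz. We use three facts about closed proper convex functions [16, Theorems 7.6, 7.17, 12.32, 12.35].

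- Convergence in this topology is equivalent to epi-convergence after adding suitable constants.
- Epi-convergence $\phi^k\to\phi$ gives $\liminf\phi^k(\zeta^k)\ge\phi(\zeta)$ whenever $\zeta^k\to\zeta$. It also gives uniform convergence on compact subsets of the interior of $\operatorname{dom}\phi$.
- A sequence that is uniformly bounded on a ball has a subsequence epi-converging to a closed proper convex function.

The good tuples form a compact set. Indeed, any sequence of them, normalized to vanish at $0$, has a limit point $\psi$ satisfying (G1). If $\|\zeta\|>7m$ and $\Psi(\zeta)<\infty$, then $t\zeta$ is interior to all domains for $0\le t<1$. Hence $\Psi(t\zeta)\ge\Psi(0)+1$ for $t$ near $1$, and (G2) follows by convexity.

Fix a good $\psi$. The set $D=\{\Psi\le\min\Psi+1\}$ is compact and convex with nonempty interior. By John's ellipsoid theorem, there are $a,M$ with
$$a+2M\mathbb B\subseteq D\subseteq a+2mM\mathbb B.$$
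The domains share an interior point, so at a minimizer $\zeta^\circ$ of $\Psi$ there are subgradients $v_i\in\partial\psi_i(\zeta^\circ)$ with sum zero. Let $\omega=(a,M,b)$ with $b_i=-2M^{\rm T}v_i$.

The functions $\psi_i(\zeta)-\psi_i(\zeta^\circ)-\langle v_i,\zeta-\zeta^\circ\rangle$ are nonnegative, and their sum is at most $1$ on $D$. Therefore each $(\omega\psi)_i$ varies by at most $2$ on $2\mathbb B$. If $\|\zeta\|=7m$, the midpoint of $a+M\zeta$ and $\zeta^\circ$ lies outside $D$, so
$$\Psi(a+M\zeta)>\min\Psi+2\ge\Psi(a)+1.$$
Thus $\sum_i(\omega\psi)_i$ exceeds its value at $0$ by more than $2$ on this sphere. By the second fact and convexity, $\omega\tilde\psi$ is good for every $\tilde\psi$ near $\psi$. Hence there are a finite set $\mathcal Z_\psi$ and $\eta_\psi>0$ such that $\omega\tilde\psi$ is good whenever the responses of $\tilde\psi$ and $\psi$ on $\mathcal Z_\psi$ differ by at most $3\eta_\psi$.

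Cover the good tuples by finitely many of the corresponding open neighborhoods of radius $\eta_\psi$. Let $\mathcal Z$ consist of $0$ and their sets $\mathcal Z_\psi$, and let $\eta$ be their least radius. Let $\varrho$ bound the responses of all good tuples.

The rule selects the first center $\psi$ such that all reports are finite and within $2\eta_\psi$ of its responses on $\mathcal Z_\psi$, and returns the move of that center. If there is none, it returns "back". Both claims follow from the triangle inequality. $\square$

Choose finitely many points in the ball $\|r\|_\infty\le\varrho+1$ whose open $\eta$-balls cover it. Together with $\infty$, they form an alphabet $\mathcal S$. Put
$$w_s(r)=(\eta-\|r-s\|_\infty)_+,\qquad w_\infty(r)=\min\{1,(\|r\|_\infty-\varrho)_+\}.$$
For a constant $q\in(0,1)$ fixed later, define
$$\pi(s\mid r)=(1-q)\frac{w_s(r)}{\sum_{s'}w_{s'}(r)}+\frac q{|\mathcal S|}.\tag{4}$$
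This distribution is Lipschitz in $r$, constant outside a ball, and bounded below. It gives an inaccurate report with probability at most $q$.

The search keeps a public stack of frames, initially $(\nu_0)$. In stage $k=1,2,\dots$, each agent draws a report from $\pi(\cdot\mid r_i)$, where $r_i$ is its response in the top frame. The reports are flooded through the network in $n-1$ time steps, and everyone computes $s_0=r_0$. A move pushes a new frame, and "back" pops the top frame unless only $\nu_0$ remains. Backtracking to correct errors is borrowed from noisy binary search [15].

We call an agent that reports in this way *ideal*. The *history* $h_k$ lists all reports up to stage $k$ and determines the stack. Each stage has $N=|\mathcal S|^n$ possible outcomes.

### 3.3 Gradient-based Implementation

For agent $i$, define
$$\|x\|_\nu^2=\|x\|^2/G+\|B^{\rm T}A_ix\|^2/G^2.$$
The objective (2) exceeds its minimum by at least $\frac G2\|x-x_\nu(z)\|_\nu^2$.

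We apply the accelerated proximal gradient method with feasible iterates [17], taking $f_i$ as the smooth part. After $J$ steps from $x\in X_i$, its optimality gap is at most $2\kappa\|x-x_\nu(z)\|^2/J^2$. Hence $\lceil4\sqrt\kappa\rceil$ steps halve the error in $\|\cdot\|_\nu$. Each step uses one gradient and one projection onto $X_i$ in a weighted Euclidean norm.

Let $\theta\in(0,1)$ be a constant fixed later. A *unit of work* consists of $\lceil\log_2(1/\theta)\rceil$ such halvings for every $z\in\mathcal Z$.

For a history $h$, let $x^{(0)}(h)$ be the result of one unit of work on the subproblems of its top frame. This unit starts from $x^{(0)}$ of the preceding history, or from $x_i^0$ in stage $1$. Let $x^{(j)}(h)$ be the result of $j$ further units, and let $r^{(j)}(h)$ list the coordinates of the resulting allocations. Define
$$\pi_j(s\mid h)=\pi(s\mid r^{(j)}(h)),\qquad\Delta_0=1,\qquad\Delta_j=\frac{\pi_j-\pi_{j-1}}{\pi_0}\quad(j\ge1).$$
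These are deterministic functions of $(s,h)$. Lemma 2 will show that
$$|\Delta_j|\le\gamma^j,\qquad\pi(\cdot\mid r_i)=\pi_0\sum_{j\ge0}\Delta_j,\qquad\text{where }\gamma=\frac1{16N}.\tag{5}$$

An agent that simply used $\pi_0$ would be biased in every stage. The correction $\Delta_j$ takes $j$ units, so for large $j$ its computation must start before the history is known. We organize this advance work as follows.

**Warm-up.** Prepend $K_0=\lceil\log_8(n/\delta)\rceil$ stages, numbered $1-K_0,\dots,0$. In them, the reports are a fixed dummy symbol and the stack does not change. There, $\pi_0$ is a point mass and $\Delta_j=0$ for $j\ge1$.

**Blocks.** Each agent privately gives every stage an independent uniform label from $\{\mathsf U,\mathsf L,\mathsf M,\mathsf R\}$. An interval of stages is a *block* if its labels read $\mathsf U$, or $\mathsf{LM}\cdots\mathsf{MR}$ with zero or more letters $\mathsf M$. Distinct blocks are disjoint. Labels are drawn ahead of time, so each block is known when it begins.

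**Excursions.** An *excursion* of length $\ell$ is a word $(j_1,\dots,j_\ell)$ of nonnegative integers with
$$j_1+\dots+j_t<t\quad(1\le t<\ell),\qquad j_1+\dots+j_\ell=\ell.$$
Its last letter is positive. The number $E_\ell$ of excursions satisfies $1\le E_\ell\le\binom{2\ell-1}{\ell}\le4^\ell$.

---

**Algorithm 1** (agent $i$, stages $k=1-K_0,2-K_0,\dots$)

1. If $k\ge1$, spend one unit to compute $x^{(0)}(h_{k-1})$. Its component $z=0$ becomes the agent's estimate.
2. If a block $I$ of length $\ell$ begins at $k$, draw a uniform excursion $(j_t)_{t\in I}$. Independently, guess the outcomes of the first $\ell-1$ stages of $I$, uniformly among the $N^{\ell-1}$ possibilities.
3. If $k$ lies in a block $I$, spend two units toward computing $\Delta_{j_t}(\cdot\mid h_{t-1})$, $t\in I$, along the guessed histories.
4. If $k$ ends a block $I$ of length $\ell$ and the guess was right, draw the report $s_i^k$ with probability
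$$\pi_0(s_i^k\mid h_{k-1})\Big[1+4^\ell E_\ell N^{\ell-1}\prod_{t\in I}\Delta_{j_t}(s_i^t\mid h_{t-1})\Big].\tag{6}$$
Otherwise, draw it from $\pi_0(\cdot\mid h_{k-1})$.
5. Once the time for three units has elapsed, flood the reports. If $k\ge1$, update the stack.

---

Step 3 finishes on time. It needs $\ell$ units for the points $x^{(0)}$ along the guess and $\sum_tj_t=\ell$ units for the refinements.

Moreover, (6) is a probability distribution. By (5), the bracket lies in $[0,2]$. Since $j_k\ge1$, the last factor of the product has mean zero under $\pi_0$.

## 4 Convergence and Privacy Analysis

### 4.1 Linear Convergence Rate

We first show that the warm starts remain accurate along every history, including histories with inaccurate reports. For the agent under consideration, let $\Gamma_\nu=1+\max_{z\in\mathcal Z}\|\xi_\nu(z)\|$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. For each $q$, there is a $\theta$ depending only on $n,m,q$ such that, for every history $h$ with top frame $\nu$, the relations (5) hold and*
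$$\max_{z\in\mathcal Z}\|x^{(0)}(h)_z-x_\nu(z)\|_\nu\le\Gamma_\nu.\tag{7}$$

**Proof.** Let $-A_i^{\rm T}\bar y\in\partial F_i(\bar x)$, and let $(\bar\zeta,\bar\xi)$ be the coordinates of $(\bar y,u_i(\bar x))$. Write $x=x_\nu(z)$ and $\xi=\xi_\nu(z)$. Strong monotonicity of $\partial F_i$ and (3) give
$$\|x-\bar x\|^2/G\le-\langle z+\xi-\bar\zeta,\ \xi-\bar\xi\rangle.$$
Adding $\|\xi-\bar\xi\|^2$ to both sides yields
$$\|x-\bar x\|_\nu^2\le-\langle z+\bar\xi-\bar\zeta,\ \xi-\bar\xi\rangle.$$
Consequently,
$$\|\xi-\bar\xi\|\le\|x-\bar x\|_\nu\le\|z\|+\|\bar\zeta\|+\|\bar\xi\|.\tag{8}$$

Let $\nu,\nu'$ be consecutive top frames. Their coordinates are related by one of finitely many invertible affine maps, and their norms agree within a factor $C$. Apply (8) in $\nu'$ with $\bar x=x_\nu(z)$ and the price in (3). This gives
$$\|x_{\nu'}(z)-x_\nu(z)\|_{\nu'}\le C\Gamma_\nu,\qquad\Gamma_{\nu'}\le C\Gamma_\nu.$$
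By symmetry, also $\Gamma_\nu\le C\Gamma_{\nu'}$.

Thus, if (7) holds in $\nu$, the starting error in $\nu'$ is at most $C_1\Gamma_{\nu'}$, with $C_1$ independent of $q$ and $\theta$. The same bound holds in stage $1$, by (8) with $\bar x=x_i^*$. For $\theta\le1/(2C_1)$, induction gives (7) and
$$\|r^{(j)}(h)-r_i\|_\infty\le C_1\theta^{j+1}(1+\|r_i\|_\infty).$$

Suppose that $\|r'-r\|_\infty\le e(1+\|r\|_\infty)$ with $e\le\frac12$. Then $|\pi(s\mid r')-\pi(s\mid r)|\le Ce$. For large $r$, both points lie where (4) is constant. For the remaining $r$, the claim follows from the Lipschitz bound.

Hence $\pi_j\to\pi(\cdot\mid r_i)$. Since $\pi_0\ge q/|\mathcal S|$, we also have $|\Delta_j|\le C\theta^j/q$ for $j\ge1$. Taking $\theta\le q\gamma/C$ proves (5). $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $q$ and $\theta$, depending only on $n$ and $m$, such that for every $\delta\in(0,1)$ the estimates of Algorithm 1 lie in the sets $X_i$ and converge to $x^*$ almost surely. For every $\varepsilon\in(0,1)$,*
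$$\mathbb E\|x^t-x^*\|\le\varepsilon\qquad\text{whenever}\qquad t\ge C\sqrt\kappa\,\log\frac2{\varepsilon\delta}.$$

**Proof.** We first bound the coordinates $\zeta^*,\xi_i^*$ of $y^*,u_i(x_i^*)$ in a good frame. Assign the allocation $0$ to the virtual agent. Then $-\xi_i^*\in\partial\psi_i(\zeta^*)$ and $\sum_{i=0}^n\xi_i^*=0$. Hence $\zeta^*$ minimizes $\Psi$, and $\|\zeta^*\|\le7m$ by (G2).

By (G1), the subgradients of $\psi_i$ at $0$ have norm at most $3$, so $\psi_i(\zeta^*)\ge\psi_i(0)-21m$. For $\|\zeta\|<1$, it follows that
$$-\langle\xi_i^*,\zeta-\zeta^*\rangle\le\psi_i(\zeta)-\psi_i(\zeta^*)\le3+21m.$$
Taking the supremum over $\zeta$ and summing over $i$ gives $\sum_i\|\xi_i^*\|\le C$.

Call a stage *faulty* if some report is inaccurate, and let $e_k$ count the faulty stages among $1,\dots,k$. Let $H$ be the number of frames above $\nu_0$, and put
$$V=H-2\cdot(\text{number of bad frames on the stack}).$$
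By Lemma 1, a stage that is not faulty pushes a good frame or pops a bad one. In both cases $V$ increases by $1$. A faulty stage decreases $V$ by at most $1$. After stage $k$, therefore, $H\ge k-2e_k$, and the stack contains at most $e_k$ bad frames.

The top frame $\nu$ is thus at most $e_k$ moves from a good frame, so $\zeta^*$ and $\xi_i^*$ have norm at most $C^{e_k+1}$ in $\nu$. By (8), a bound of the same form holds for $\Gamma_\nu$ and for $\|x_\nu(0)-x_i^*\|_\nu$. Since $G=2^{-H}$, (7) shows that the estimate $\hat x$ computed in stage $k+1$ satisfies
$$\|\hat x-x^*\|^2\le2^{-k}C_2^{\,e_k+1},$$
with $C_2$ independent of $q$ and $\theta$.

Every distribution used in Step 4 is at most $2\pi_0$, and $\pi_0\le2\pi(\cdot\mid r_i)$ by (5). Conditionally on the past and on all labels, excursions and guesses, a stage is therefore faulty with probability at most $4nq$. Choose $q=1/(8nC_2)$, and then choose $\theta$ by Lemma 2. We obtain
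$$\mathbb E\,C_2^{\,e_k}\le(3/2)^k,\qquad\mathbb E\|\hat x-x^*\|^2\le C_2(3/4)^k.$$
The last bounds are summable, which gives almost sure convergence. Each stage takes at most $C\sqrt\kappa$ time steps, and there are $K_0$ warm-up stages. The stated time bound follows. $\square$

### 4.2 Privacy Guarantee

Think of $j_k$ as the work that is due in stage $k$. The next lemma says that excursions describe exactly the workloads that can be completed on time at one unit per stage.

**Lemma 3.** *A word $(j_1,\dots,j_K)$ of nonnegative integers satisfies $j_1+\dots+j_t\le t$ for all $t$ if and only if it is a concatenation of excursions and single zeros. The concatenation is unique.*

**Proof.** Every such concatenation satisfies the inequalities. Conversely, suppose that $S_t=t-(j_1+\dots+j_t)\ge0$ for all $t$, with $S_0=0$.

If $j_K=0$, the last piece must be a single zero. If $j_K>0$, it must be an excursion starting immediately after the last $t<K$ with $S_t\le S_K$. Such a $t$ exists because $S_0=0$.

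It remains to check that this piece is an excursion, that is, $S_t=S_K$. If $t=K-1$, this follows from $S_K\le S_{K-1}$. Otherwise it follows from $S_K<S_{t+1}\le S_t+1$. Remove the last piece and use induction. $\square$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 has leakage at most $\delta$.*

**Proof.** The schedule is fixed, so the transcript is a fixed function of the history. Fix a horizon $K$ and a history $h_K$. The agents' random bits are independent, so the probability of $h_K$ is a product of one factor per agent. The factor of agent $i$ is the probability that it produces its reports in $h_K$ when it is fed those of the others.

Abbreviate $P_k=\pi_0(s_i^k\mid h_{k-1})$ and $\Delta_j^k=\Delta_j(s_i^k\mid h_{k-1})$. By (5), the factor of an ideal agent is
$$L^*=\Big(\prod_{k=1}^KP_k\Big)\sum_{j_1,\dots,j_K\ge0}\ \prod_{k=1}^K\Delta_{j_k}^k.\tag{9}$$

The factor $L$ under Algorithm 1 is $\prod_kP_k$ times the expected product of the brackets in (6). This product runs over the correctly guessed blocks that end by stage $K$. Expand it as a sum over families of disjoint intervals.

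An interval of length $\ell$ is a block with probability $4^{-\ell}$. Its guess is right with probability $N^{-(\ell-1)}$, and each excursion is drawn with probability $1/E_\ell$. These choices are independent for disjoint intervals, and their probabilities cancel the weight in (6). Hence
$$L=\Big(\prod_{k=1}^KP_k\Big)\sum_{\mathcal I}\ \prod_{I\in\mathcal I}\ \sum_{\text{excursions }(j_t)_{t\in I}}\ \prod_{t\in I}\Delta_{j_t}^t,$$
where $\mathcal I$ ranges over the families of disjoint intervals in $\{1-K_0,\dots,K\}$.

Terms with a positive letter in the warm-up vanish. By Lemma 3, $L$ is therefore exactly the part of (9) indexed by the words with
$$j_1+\dots+j_t\le t+K_0\qquad(1\le t\le K).\tag{10}$$

Group the other words by the first $t$ at which (10) fails. Their later letters are unrestricted, so
$$L^*-L=\sum_{t=1}^KR_t\prod_{k\le t}P_k\prod_{k>t}P_k^*,\tag{11}$$
where $P_k^*=P_k\sum_j\Delta_j^k$ is the ideal report probability. The coefficient $R_t$ is a sum of products $\prod_{k\le t}\Delta_{j_k}^k$ over words whose letters total more than $t+K_0$. There are at most $2^{J+t-1}$ words of length $t$ and total $J$. Since $\gamma\le1/16$,
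$$|R_t|\le\sum_{J>t+K_0}2^{J+t-1}\gamma^J\le4^{-t}8^{-K_0}.$$

The product multiplying $R_t$ in (11) is the factor of a valid reporting strategy, which uses $\pi_0$ through stage $t$ and is ideal afterward. Multiplied by the other agents' factors, it sums to $1$ over $h_K$, whatever strategies they use. Replacing agent $i$ by an ideal agent therefore changes the law of $h_K$ by at most $\frac128^{-K_0}$ in total variation.

Now take two instances and a set $\mathcal J$ as in Definition 1, and condition on the random bits of $\mathcal J$. In each instance, replace the agents outside $\mathcal J$ by ideal agents, one at a time. The two resulting laws coincide, since ideal reports depend only on value functions. The original laws thus differ by at most $n8^{-K_0}\le\delta$. This bound is uniform in $K$, so it holds for the infinite transcript. $\square$

### 4.3 Lower Bound

**Theorem 3.** *Let $n\ge2$, $\kappa\ge11$, $0<\varepsilon\le1/24$ and $0<\delta\le1/12$, and let $p$ be sufficiently large in terms of $\kappa,\varepsilon,\delta$. Suppose that a gradient-based algorithm has leakage at most $\delta$, and that $\mathbb E\|x^T-x^*\|\le\varepsilon$ on every instance satisfying Assumptions 1 and 2. Then*
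$$T+1\ge\sqrt{\frac{\kappa-3}{32}}\ \ln\frac1{13000\,\kappa\,\varepsilon\delta}.$$

**Proof.** It suffices to take $n=2$ and $m=1$, since zero rows and agents with $A_i=0$ can be added. Only finitely many $T$ violate the bound, so we may let $p$ be large in terms of $T$. We will shift a value function in a way that $T$ gradient evaluations cannot detect, and then use privacy to repeat the shift.

*Step 1: a hidden point.* We use a randomly rotated chain with flat pieces, following [18]. Put $b=(\kappa-3)/8\ge1$. Let $v_1,\dots,v_{T+1}$ be uniformly random orthonormal vectors in $\mathbb R^{p-1}$, and define
$$Q(w)=\|w\|^2+b\sum_{j=0}^T\big(|z_j-z_{j+1}|-\tau\big)_+^2,$$
where $z_0=1/(2\sqrt b)$ and $z_j=\langle v_j,w\rangle$ for $j\ge1$. This function is $2$-strongly convex and $(\kappa-1)$-smooth. Its minimizer $w^\circ$ satisfies $\|w^\circ\|^2\le Q(0)\le1/4$.

For $\tau=0$, the minimizer has coordinates
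$$z_j=z_0\,\frac{\cosh(\vartheta(T+\frac32-j))}{\cosh(\vartheta(T+\frac32))},\qquad2\cosh\vartheta=2+\frac1b.$$
Since $0<\vartheta\le b^{-1/2}$, we have $z_{T+1}\ge3\rho$, where
$$\rho=\frac{e^{-(T+1)/\sqrt b}}{6\sqrt b}.$$
By continuity, we can fix $\tau\in(0,\rho]$, independently of $p$, such that $\langle v_{T+1},w^\circ\rangle\ge2\rho$.

*Step 2: the instances.* Both agents have $d_i=0$ and $x_i^0=0$, and $A_i$ selects the first coordinate. Agent 2 has $f_2(x)=\|x\|^2$ on $\mathbb R^p$. Agent 1 has $X_1=\{(u,w):|u|\le1,\ \|w\|\le1\}$ and cost
$$f_{s,e}(u,w)=u^2-su+Q(w)-e\beta u\,\chi\Big(\frac{w-w^\circ}\rho\Big),$$
where $e\in\{0,1\}$, $\chi(v)=(1-\|v\|^2)_+^2$ and $\beta=\rho^2/10$.

The gradient of $\chi$ is bounded by $2$ and is $8$-Lipschitz. On $X_1$, the gradient of the last term therefore has Lipschitz constant at most $\beta(8/\rho^2+2/\rho)\le1$. Thus Assumption 1 holds.

For every $u$, the gradient in $w$ vanishes at $w^\circ$. Hence, on $[-1,1]$,
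$$\varphi_1(u)=u^2-(s+e\beta)u+Q(w^\circ).$$
The optimal allocation of agent 2 is $-(s+e\beta)/4$, and $y^*=(s+e\beta)/2$. Assumption 2 holds when $0\le s+e\beta\le2$.

*Step 3: gradients do not detect $e$.* Run the algorithm with a modified oracle that, at time $t$, omits the $\chi$ term and the terms $j\ge t$ of $Q$. The query $(u^t,w^t)$ then depends on the random vectors only through $v_1,\dots,v_{t-1}$.

Given these vectors, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. By Markov's inequality and a union bound,
$$|\langle v_j,w^t\rangle|\le\tau/2\qquad\text{for all }t\le T\text{ and }j\ge t,$$
except with probability $4(T+1)^2/(\tau^2(p-T))$. This probability is at most $\delta$ for large $p$.

On this event, the omitted terms of $Q$ have zero gradient and $\|w^t-w^\circ\|>\rho$. The modified run then coincides with the true run for both $e=0$ and $e=1$.

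*Step 4: repeating the shift.* Let $\mathbb P_s$ be the law of $x_2^T$ under $f_{s,0}$, averaged over the vectors $v_j$. By Step 3, replacing $f_{s,0}$ by $f_{s,1}$ changes this law by at most $\delta$. The costs $f_{s,1}$ and $f_{s+\beta,0}$ have the same value function. Definition 1, with $\mathcal J=\{2\}$, now shows that $\mathbb P_s$ and $\mathbb P_{s+\beta}$ are within distance $2\delta$.

Let $J=\lfloor24\varepsilon/\beta\rfloor+1$, so that $24\varepsilon<J\beta\le2$. The optimal allocations of agent 2 for $s=0$ and $s=J\beta$ differ by more than $6\varepsilon$. In each case, its estimate is within $3\varepsilon$ of the optimum with probability at least $2/3$. Therefore
$$\frac13\le2\delta J\le\frac{48\varepsilon\delta}\beta+\frac16,$$
which gives $\beta\le288\varepsilon\delta$. Substituting $\beta=e^{-2(T+1)/\sqrt b}/(360b)$ and using $b\le\kappa/8$ proves the theorem. $\square$

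For fixed $n\ge2$ and $m$, in the range of Theorem 3 and with $\varepsilon\delta\le(13000\kappa)^{-2}$, Theorems 1–3 show that the optimal dimension-independent number of time steps is
$$\Theta\Big(\sqrt\kappa\,\Big(\log\frac1\varepsilon+\log\frac1\delta\Big)\Big).$$
The lower bound uses only the law of agent 2's estimate. It therefore remains valid over secure channels, provided that privacy is still required against that agent.

## 5 An Illustrative Example

Let agent 1 operate $p$ generators, with
$$f_1(x)=\frac12\sum_{l=1}^pa_lx_l^2,\qquad A_1=p^{-1/2}1_p^{\rm T},\qquad X_1=\mathbb R^p,\qquad d_1=0.$$
Its value function is $\varphi_1(u)=pu^2/(2\sum_la_l^{-1})$. The argmin iteration reveals at most the single number $\sum_la_l^{-1}$.

DGA [1] instead uses
$$x_1^{k+1}=x_1^k-\alpha\big(\nabla f_1(x_1^k)+A_1^{\rm T}y_1^k\big).$$
Start it with $x_1^0=0$, $y_1^0\ne0$ and auxiliary variable $\lambda^0=0$, and let its parameters and graph weights be public. The message $y_1^{k+1}$ is a known nonzero multiple of $A_1x_1^{k+1}$ plus a known function of earlier messages. An eavesdropper thus learns
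$$A_1x_1^{k+1}=-\alpha\sum_{t=0}^kS_t\,y_1^{k-t},\qquad S_t=\frac1p\sum_{l=1}^p(1-\alpha a_l)^t.$$
After $p+1$ iterations, this triangular system gives $S_1,\dots,S_p$. Newton's identities then give all the coefficients $a_l$, up to order.

For instance, $(a_1,a_2)=(2,2)$ and $(a_1,a_2)=(3/2,3)$ have the same value function, and the messages of DGA distinguish them with certainty. Under Algorithm 1, if the two cases are equally likely, no observer identifies the right one with probability above $(1+\delta)/2$, however long it listens.

## 6 Conclusions

Replacing argmin steps by gradient steps can expose structure that exact local minimization hides. We have shown that this protection can be restored, up to leakage $\delta$, by a single initial delay of order $\sqrt\kappa\log(1/\delta)$. The algorithm then converges linearly, and its total complexity $\Theta(\sqrt\kappa\log\frac1{\varepsilon\delta})$ is optimal.

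These results concern oracle complexity for fixed $n$ and $m$. The constants in Lemma 1 come from compactness and have not been estimated, and the algorithm uses flooding and weighted projections. The optimal dependence on the network and on the number of coupling constraints remains open.
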